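# A DIRECT PROOF OF NECESSARY CONDITIONS FOR GENERALIZED ORDER OPTIMALITY IN ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

We give a short proof of Mordukhovich's necessary conditions for constrained generalized order optimality. The hypotheses are the original ones: Asplund spaces, locally closed constraint and ordering sets, a cost mapping locally continuous on the constraint set, and one of two normal compactness conditions. The proof starts from Ekeland's principle and the dense differentiability of convex functions, and it constructs the required Fréchet normals by one recursion on nested balls. It invokes no extremal principle, subdifferential sum rule, smooth renorming, or separable reduction of normals.

*Keywords:* Multiobjective optimization; Generalized order optimality; Fréchet normals; Normal compactness; Asplund spaces

*Mathematics Subject Classification:* Primary: 49J52, 49J53; Secondary: 90C29, 46B20

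## 1 Introduction

Multiplier rules in vector optimization express the separation of attainable costs from preferable ones. Without convexity, this separation is formulated by means of *generalized normals*, and in infinite dimensions the main difficulty is to show that enough of them exist.

This paper concerns the main result of Mordukhovich [15, Theorem 4.2]. It provides a nonzero multiplier at a local optimal solution of a constrained problem in Asplund spaces, under local closedness, continuity, and normal compactness assumptions. The ordering set need not be convex or conic, and its interior may be empty. The proof in [15] applies the *extremal principle* to a generalized epigraph, whose normal compactness is checked by an intersection rule in a product of three spaces.

The shortest earlier route known to us pairs the graph of the cost mapping directly with the ordering set, as Zheng and Ng [20] and Bao and Mordukhovich [1] do for orders given by cones. It takes only a few lines once the extremal principle, or the equivalent fuzzy sum rule, is granted. These results, however, contain the difficulty: the exact extremal principle for two sets, one of them sequentially normally compact, is itself a special case of the theorem.

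The extremal principle originates with Kruger and Mordukhovich [12]. Mordukhovich and Shao [17] extended it to Asplund spaces using the sum rule of Fabian [7]. The proofs we know in this generality have three stages:

1. construct a Fréchet smooth norm on each space with separable dual;
2. carry out a smooth variational argument there, such as that of Borwein and Preiss [2];
3. pass to nonseparable spaces by a *separable reduction* of Fréchet subgradients or normals.

See [7, 10] and [16, Section 2.2]. Cúth and Fabian [5] simplified the third stage by means of a structure theorem for Asplund spaces. Recent versions of the extremal principle, such as [4], still rest on the sum rule.

We replace all three stages by two elementary lemmas, proved in the given space with its given norm. The first finds an approximate subgradient of a Lipschitz function, and it is known. The second applies the first repeatedly to turn an approximate normal into an exact one. This recursion is the step we believe to be new. The simplification thus concerns the complete proof, starting from the definition of an Asplund space. Our final passage to the limit is the usual one.

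Section 2 contains the definitions and the classical facts we use. Section 3 proves the two lemmas, and Section 4 derives the main theorem. Section 5 shows that the same argument gives the coderivative conditions of [15] for closed preferences.

All spaces are real Banach spaces. Products carry the sum norm, so their duals carry the maximum norm. We write $B(z,r)$ for the closed ball with center $z$ and radius $r$, and $\xrightarrow{w^*}$ for weak* convergence.

## 2 Optimal Solutions and Generalized Normals

We begin with the solution concept of [15].

**Definition 2.1 (generalized order optimality).** *Let $f\colon X\to Y$, $\Omega\subset X$, and $0\in\Theta\subset Y$. A point $\bar x\in\Omega$ is* LOCALLY $(f,\Theta)$-OPTIMAL *subject to $x\in\Omega$ if, for some neighborhood $U$ of $\bar x$ and some sequence $y_k\to0$ in $Y$,*

$$f(x)-f(\bar x)\notin\Theta-y_k\quad\text{for all }x\in\Omega\cap U\text{ and all }k.\tag{2.1}$$

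For $z\in M\subset Z$, the *Fréchet normal cone* $\widehat N(z;M)$ consists of those $z^*\in Z^*$ such that, for every $\eta>0$,

$$\langle z^*,w-z\rangle\le\eta\|w-z\|\quad\text{for all }w\in M\text{ sufficiently close to }z.$$

The *limiting normal cone* $N(\bar z;M)$ consists of the weak* limits of sequences

$$z_k^*\in\widehat N(z_k;M)\quad\text{with}\quad z_k\in M,\ z_k\to\bar z.\tag{2.2}$$

The restriction $f_\Omega$ of $f$ to $\Omega$ has the graph $\Xi:=\{(x,f(x))\mid x\in\Omega\}$ and the *coderivative*

$$D^*f_\Omega(\bar x)(y^*):=\big\{x^*\ \big|\ (x^*,-y^*)\in N\big((\bar x,f(\bar x));\Xi\big)\big\}.$$

Its kernel is the set of $y^*$ with $0\in D^*f_\Omega(\bar x)(y^*)$. When $\Omega=X$ we write $D^*f$.

**Definition 2.2 (normal compactness).** *A set $M$ is* SEQUENTIALLY NORMALLY COMPACT (SNC) *at $\bar z$ if every weak\* null sequence $z_k^*$ as in* (2.2) *is norm null. A set $M\subset X\times Y$ is* PARTIALLY SNC (PSNC) *at $\bar z$ with respect to $Y$ if, for sequences $z_k^*=(x_k^*,y_k^*)$ as in* (2.2),

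$$\big[\|x_k^*\|\to0,\ \ y_k^*\xrightarrow{w^*}0\big]\Longrightarrow\|y_k^*\|\to0.$$

A Banach space is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. This is the usual definition. Its equivalence with the description by separable subspaces given in [15] is classical [19, Theorem 2.34]. We use three further classical facts.

**(A)** Finite products of Asplund spaces are Asplund [18].

**(B)** *Ekeland's principle* [6]. Let $g\ge0$ be continuous on a closed subset $M$ of a Banach space, and let $\bar z\in M$ and $\varepsilon>0$ satisfy $g(\bar z)<\varepsilon^2$. Then there is $\hat z\in M\cap B(\bar z,\varepsilon)$ with $g(\hat z)\le g(\bar z)$ and $g(\hat z)\le g(w)+\varepsilon\|w-\hat z\|$ for all $w\in M$.

**(C)** Every bounded sequence $p_k$ in the dual of an Asplund space has a weak* convergent subsequence.

Here is the standard argument for (C); cf. [13]. The continuous convex function $\sigma(v):=\limsup_k\langle p_k,v\rangle$ has a derivative $p$ at some point $e$. Along a subsequence with $\langle p_k,e\rangle\to\sigma(e)$, we have $\limsup\langle p_k,v\rangle\le[\sigma(e+tv)-\sigma(e)]/t$ for all $v$ and all $t>0$. Letting $t\downarrow0$ and using both $v$ and $-v$ gives $p_k\xrightarrow{w^*}p$.

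## 3 Tools for Constructing Fréchet Normals

The first lemma is a one-sided form of the $\varepsilon$-differentiability lemma of Fabian and Preiss [9]; see Fabian, Loewen and Wang [8] for mean value versions. Its idea, that a nearly maximal slope in a direction of smoothness controls all other directions, goes back to Fitzpatrick [11].

**Lemma 3.1 (approximate subgradients).** *Let $\psi$ be Lipschitz with constant $L$ on an open ball $U$ of an Asplund space $E$, and let $\eta>0$. Then there are $u\in U$ and $p\in E^*$ with $\|p\|\le L$ such that, for all sufficiently small $r>0$,*

$$\psi(u+v)\ge\psi(u)+\langle p,v\rangle-\eta\|v\|\quad\text{whenever }\|v\|\le r.\tag{3.1}$$

*If $\psi(b)-\psi(a)>c\|b-a\|$ for some $a,b\in U$, one can also arrange that $\|p\|>c$.*

**Proof.** Consider the maximal slope of $\psi$ in the direction $v$,

$$\sigma(v):=\sup\Big\{\frac{\psi(x+tv)-\psi(x)}{t}\ \Big|\ t>0,\ \ x,\,x+tv\in U\Big\}.$$

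This function is positively homogeneous, and $|\sigma(v)|\le L\|v\|$. It is also subadditive. Indeed, for large $m$, points $x$ and $x+t(v+w)$ of $U$ are joined within $U$ by $2m$ steps equal alternately to $tv/m$ and $tw/m$. The increments of $\psi$ along these steps add up to at most $t\sigma(v)+t\sigma(w)$.

Thus $\sigma$ is convex and $L$-Lipschitz, so it has a Fréchet derivative $p$ at some point $e$. We have $\|p\|\le L$ and, by homogeneity, $\langle p,e\rangle=\sigma(e)$. Under the additional assumption, the open set $\{\sigma>c\|\cdot\|\}$ contains $b-a$. Choosing $e$ in this set gives $\|p\|>c$.

Take $\delta>0$ such that

$$\sigma(e-h)\le\sigma(e)-\langle p,h\rangle+\eta\delta/2\quad\text{whenever }\|h\|=\delta,$$

and put $\alpha:=\sigma(e)-\eta\delta/2$. Since $\alpha<\sigma(e)$, there is a segment $[x,x+t_0e]\subset U$ with $t_0>0$ for which $\psi(x+te)-\alpha t$ is larger at $t=t_0$ than at $t=0$. The minimum of this function on $[0,t_0]$ is therefore attained at some $t_1<t_0$. For $u:=x+t_1e$ we get $\psi(u+te)\ge\psi(u)+\alpha t$ for all small $t>0$. Hence, for small $t>0$ and all $h$ with $\|h\|=\delta$,

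$$\psi(u+th)\ge\psi(u+te)-t\sigma(e-h)\ge\psi(u)+\langle p,th\rangle-\eta t\delta.$$

This is (3.1) with $v=th$. $\triangle$

Statements like the next one are ordinarily deduced from the fuzzy sum rule; cf. [16, Chapter 2]. Our proof borrows two familiar devices. One is the transfer of subgradients from an infimal convolution to its almost minimizers (cf. [3]). The other is iteration with summable corrections (cf. [2, 14]). The additive error in (3.2) lets the hypothesis reproduce itself on a smaller ball, although the infimum involved need not be attained.

**Lemma 3.2 (from approximate to exact normals).** *Let $M$ be a closed subset of an Asplund space $Z$. Suppose that $z_0\in M$, $z_0^*\in Z^*$, and $\varepsilon,r_0>0$ satisfy*

$$\langle z_0^*,w-z_0\rangle\le\varepsilon\big(\|w-z_0\|+r_0/12\big)\quad\text{for all }w\in M\cap B(z_0,r_0).\tag{3.2}$$

*Then there are $z\in M\cap B(z_0,r_0)$ and $z^*\in\widehat N(z;M)$ with $\|z^*-z_0^*\|\le4\varepsilon$.*

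**Proof.** We construct $z_n\in M$, $z_n^*\in Z^*$, and $r_n>0$ such that

$$\langle z_n^*,w-z_n\rangle\le\varepsilon_n\big(\|w-z_n\|+s_n\big)\quad\text{for all }w\in M_n:=M\cap B(z_n,r_n),\tag{3.3}$$

where $\varepsilon_n:=2^{-n}\varepsilon$ and $s_n:=2^{-n}r_n/12$. For $n=0$ this is (3.2).

*The recursion.* Given (3.3), define

$$\psi(u):=\inf_{w\in M_n}\big\{2\varepsilon_n\|w-u\|-\langle z_n^*,w\rangle\big\}.$$

This function is finite and $2\varepsilon_n$-Lipschitz on $Z$. Lemma 3.1 with $\eta=\varepsilon_{n+1}$ gives a point $u_n$, a functional $p_n$, and a radius $r_{n+1}$ for which (3.1) holds and

$$\|u_n-z_n\|<s_n,\qquad\|p_n\|\le2\varepsilon_n,\qquad r_{n+1}\le r_n/2.$$

This determines $s_{n+1}\le s_n/4$. Choose $z_{n+1}\in M_n$ attaining the infimum $\psi(u_n)$ to within $\varepsilon_{n+1}s_{n+1}$, and put $z_{n+1}^*:=z_n^*+p_n$. By this choice,

$$\langle z_n^*,w-z_{n+1}\rangle\le2\varepsilon_n\big(\|w-u_n\|-\|z_{n+1}-u_n\|\big)+\varepsilon_{n+1}s_{n+1}\quad\text{for all }w\in M_n.\tag{3.4}$$

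Let $d:=\|z_{n+1}-z_n\|$. Adding (3.3) at $w=z_{n+1}$ to (3.4) at $w=z_n$ and dividing by $\varepsilon_n$, we obtain

$$0\le(d+s_n)+2(2s_n-d)+s_n.$$

Thus $d\le6s_n\le r_n/2$, and so $M_{n+1}\subset M_n$.

Now take $w\in M_{n+1}$ and put $v:=w-z_{n+1}$. Using (3.1), and then testing the infimum $\psi(u_n+v)$ with $w$, we get

$$\begin{aligned}\psi(u_n)+\langle p_n,v\rangle-\varepsilon_{n+1}\|v\|&\le\psi(u_n+v)\le2\varepsilon_n\|z_{n+1}-u_n\|-\langle z_n^*,w\rangle\\&\le\psi(u_n)+\varepsilon_{n+1}s_{n+1}-\langle z_n^*,v\rangle.\end{aligned}$$

This is (3.3) for $n+1$.

*The limit.* Summing geometric series shows that $z_n\to z\in M$ and $z_n^*\to z^*$ in norm, with

$$\|z-z_n\|\le8s_n<2^{-n}r_n,\qquad\|z^*-z_n^*\|\le4\varepsilon_n.\tag{3.5}$$

It remains to show that $z^*\in\widehat N(z;M)$. By (3.5), the nested sets $M_n$ are neighborhoods of $z$ in $M$, and their diameters tend to zero. Hence each $w\in M_0\setminus\{z\}$ lies in $M_n\setminus M_{n+1}$ for exactly one $n$, and this $n$ tends to infinity as $w\to z$.

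For such $w$ we have $t:=\|w-z_{n+1}\|>r_{n+1}>s_{n+1}$. Then (3.4) gives $\langle z_n^*,w-z_{n+1}\rangle\le3\varepsilon_nt$. Also, (3.5) gives $\|z-z_{n+1}\|\le2^{-n-1}t$, and therefore $t\le2\|w-z\|$. Consequently,

$$\begin{aligned}\langle z^*,w-z\rangle&=\langle z_n^*,w-z_{n+1}\rangle+\langle z^*-z_n^*,w-z_{n+1}\rangle+\langle z^*,z_{n+1}-z\rangle\\&\le\big(7\varepsilon_n+2^{-n-1}\|z^*\|\big)t\le2^{-n}\big(14\varepsilon+\|z^*\|\big)\|w-z\|.\end{aligned}$$

Since $n\to\infty$ as $w\to z$, the proof is complete. $\triangle$

## 4 Necessary Conditions for Generalized Order Optimality

We first show that a point omitted by a linear image of a closed set produces a normal to that set. The opening use of Ekeland's principle is the customary one in nonconvex separation; cf. [12, 17, 20].

**Lemma 4.1 (separation from an omitted point).** *Let $T\colon Z\to E$ be a linear operator between Asplund spaces with $\|T\|\le1$, and let $M\subset Z$ be closed. Suppose that $\bar z\in M$, $b\in E\setminus T(M)$, and $\varepsilon>0$ satisfy $\|T\bar z-b\|<\varepsilon^2$. Then there are $z\in M\cap B(\bar z,3\varepsilon)$, $z^*\in\widehat N(z;M)$, and $p\in E^*$ such that*

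$$1/2<\|p\|\le1\quad\text{and}\quad\|z^*-T^*p\|\le8\varepsilon.$$

**Proof.** Let $\hat z$ be given by (B) for $g(w):=\|Tw-b\|$. Put $a:=T\hat z$, so that $0<\|b-a\|<\varepsilon^2$. The function

$$\psi(u):=\inf_{w\in M}\big\{\|Tw-u\|+\varepsilon\|w-\hat z\|\big\}$$

is $1$-Lipschitz, with $\psi(a)=0$ and, by (B), $\psi(b)=\|b-a\|$. Apply Lemma 3.1 with $\eta=\varepsilon$ and $c=1/2$ on the open ball of radius $\varepsilon^2$ about $a$. We obtain $u$, $p$, and $r\le\varepsilon$ satisfying (3.1), with $1/2<\|p\|\le1$ and $\psi(u)\le\|u-a\|<\varepsilon^2$. Choose $z_0\in M$ such that

$$\|Tz_0-u\|+\varepsilon\|z_0-\hat z\|<\min\big\{\varepsilon^2,\ \psi(u)+\varepsilon r/6\big\}.$$

Then $\|z_0-\hat z\|<\varepsilon$, and so $\|z_0-\bar z\|<2\varepsilon$. For $w\in M\cap B(z_0,r)$ put $v:=T(w-z_0)$. Testing the infimum $\psi(u+v)$ with $w$ gives

$$\psi(u+v)\le\|Tz_0-u\|+\varepsilon\|w-\hat z\|\le\psi(u)+\varepsilon r/6+\varepsilon\|w-z_0\|.$$

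Together with (3.1), this yields $\langle T^*p,w-z_0\rangle\le2\varepsilon(\|w-z_0\|+r/12)$. The conclusion follows from Lemma 3.2 with $z_0^*=T^*p$, $r_0=r$, and $2\varepsilon$ in place of $\varepsilon$. $\triangle$

We can now prove [15, Theorem 4.2] in full.

**Theorem 4.2 (Mordukhovich's necessary conditions).** *Let $X$ and $Y$ be Asplund, and let $\bar x$ be locally $(f,\Theta)$-optimal subject to $x\in\Omega$. Suppose that $f\colon X\to Y$ is continuous relative to $\Omega$ near $\bar x$, that $\Omega$ is locally closed around $\bar x$, and that $\Theta$ is locally closed around $0$. If either $\Theta$ is SNC at $0$, or the graph $\Xi$ of $f_\Omega$ is PSNC at $(\bar x,f(\bar x))$ with respect to $Y$, then there is $y^*\in Y^*$ with*

$$0\ne y^*\in N(0;\Theta)\cap\ker D^*f_\Omega(\bar x).\tag{4.1}$$

**Proof.** After translations we may assume that $\bar x=0$ and $f(\bar x)=0$. In the Asplund space $X\times Y\times Y$ put

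$$M:=(\Xi\times\Theta)\cap B(0,\rho),\qquad T(x,y,\theta):=\theta-y.$$

For small $\rho>0$ the set $M$ is closed, and (2.1) gives $y_k\notin T(M)$ for all $k$. Note that $\|T\|\le1$ and $T^*p=(0,-p,p)$.

Apply Lemma 4.1 with $\bar z=0$, $b=y_k$, and positive numbers $\varepsilon_k\to0$ such that $\varepsilon_k^2>\|y_k\|$. We obtain points $(x_k,f(x_k),\theta_k)\to0$ of $M$, Fréchet normals $(x_k^*,-v_k^*,y_k^*)$ to $M$ at these points, and $p_k\in Y^*$ such that

$$1/2<\|p_k\|\le1,\qquad\|x_k^*\|\to0,\qquad\|v_k^*-p_k\|\to0,\qquad\|y_k^*-p_k\|\to0.\tag{4.2}$$

For large $k$ these points are interior to $B(0,\rho)$. Varying one factor of $\Xi\times\Theta$ at a time then shows that

$$(x_k^*,-v_k^*)\in\widehat N\big((x_k,f(x_k));\Xi\big),\qquad y_k^*\in\widehat N(\theta_k;\Theta).$$

By (C) we may assume that $p_k\xrightarrow{w^*}y^*$. Both $v_k^*$ and $y_k^*$ have the same weak* limit, so $y^*\in N(0;\Theta)$ and $0\in D^*f_\Omega(\bar x)(y^*)$.

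Suppose that $y^*=0$. The SNC assumption would give $\|y_k^*\|\to0$, and the PSNC assumption would give $\|v_k^*\|\to0$. Either conclusion contradicts (4.2). $\triangle$

To recover the extremal principle mentioned in Section 1, take $Y=X$, $f(x)=x$, $\Omega=\Omega_2$, and $\Theta=\Omega_1-\bar x$. Here $\Omega_1$ and $\Omega_2$ are closed sets containing $\bar x$, and $\Omega_1$ is SNC at $\bar x$. Then (2.1) is the local extremality of $\bar x$ for these sets, and (4.1) yields a nonzero element of $N(\bar x;\Omega_1)\cap(-N(\bar x;\Omega_2))$.

## 5 Necessary Conditions for Closed Preferences

Lemma 4.1 also covers the second solution concept of [15], because the set $M$ may change with $k$.

Let $\prec$ be a nonreflexive relation on $Y$, and put $S(y):=\operatorname{cl}\{v\mid v\prec y\}$. The relation is a *closed preference* around $\bar y$ if $y\in S(y)$ for all $y$ near $\bar y$, and if $u\in S(v)$ and $v\prec y$ always imply $u\prec y$. The *extended normal cone* $N_+(\bar y;S(\bar y))$ consists of the weak* limits of sequences

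$$y_k^*\in\widehat N\big(v_k;S(s_k)\big)\quad\text{with}\quad v_k\in S(s_k),\ \ s_k\to\bar y,\ \ v_k\to\bar y.$$

The mapping $S$ is *imagely SNC* at $(\bar y,\bar y)$ if every weak* null sequence of this kind is norm null. The following result is the coderivative part of [15, Theorem 5.2].

**Theorem 5.1 (coderivative conditions for closed preferences).** *Let $X$ and $Y$ be Asplund, let $f\colon X\to Y$ be continuous near $\bar x\in\Omega$, and let $\Omega$ be locally closed around $\bar x$. Let $\prec$ be a closed preference around $\bar y:=f(\bar x)$, and suppose that no $x\in\Omega$ near $\bar x$ satisfies $f(x)\prec\bar y$. Assume one of the following:*

(a) *$S$ is imagely SNC at $(\bar y,\bar y)$, and $\Omega$ is SNC at $\bar x$;*

(b) *$\operatorname{gph}f$ is SNC at $(\bar x,\bar y)$.*

*Then there is $(x^*,y^*)\ne0$ with*

$$x^*\in D^*f(\bar x)(y^*)\cap\big(-N(\bar x;\Omega)\big),\qquad y^*\in N_+\big(\bar y;S(\bar y)\big).\tag{5.1}$$

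**Proof.** Choose $s_k\to\bar y$ with $s_k\prec\bar y$ and $s_k\in S(s_k)$. Put

$$M_k:=\big(\operatorname{gph}f\times\Omega\times S(s_k)\big)\cap B\big((\bar x,\bar y,\bar x,\bar y),\rho\big),\qquad T(x,y,x',y'):=(x'-x,\ y'-y).$$

For a small fixed $\rho>0$ these sets are closed. Moreover $0\notin T(M_k)$, since $f(x)\in S(s_k)$ implies $f(x)\prec\bar y$. The points $\bar z_k:=(\bar x,\bar y,\bar x,s_k)$ lie in $M_k$ for large $k$, and $T\bar z_k\to0$.

Apply Lemma 4.1 with $b=0$ and separate the factors as before. We obtain $p_k\in X^*\times Y^*$ with $1/2<\|p_k\|\le1$. Up to errors tending to zero in norm, $-p_k$ is a Fréchet normal to $\operatorname{gph}f$ and $p_k$ is a Fréchet normal to $\Omega\times S(s_k)$, at points tending to $(\bar x,\bar y)$.

By (C), a subsequence of $p_k$ has a weak* limit, which we write as $(-x^*,y^*)$. This gives (5.1). If the limit were zero, either (a) or (b) would force $\|p_k\|\to0$ along that subsequence, which is impossible. $\triangle$

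For strictly Lipschitzian $f$, conditions (5.1) are rewritten in [15] in subdifferential form by the scalarization formula [16, Theorem 3.28]. We do not reprove that formula.

## References

[1] T. Q. Bao and B. S. Mordukhovich (2010). Relative Pareto minimizers for multiobjective problems: existence and optimality conditions. *Math. Program.* **122**, 301–347.

[2] J. M. Borwein and D. Preiss (1987). A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.* **303**, 517–527.

[3] F. H. Clarke, Yu. S. Ledyaev and P. R. Wolenski (1995). Proximal analysis and minimization principles. *J. Math. Anal. Appl.* **196**, 722–735.

[4] N. D. Cuong, A. Y. Kruger and N. H. Thao (2026). Sequential extremal principle: refinements and applications. arXiv:2609.11232.

[5] M. Cúth and M. Fabian (2016). Asplund spaces characterized by rich families and separable reduction of Fréchet subdifferentiability. *J. Funct. Anal.* **270**, 1361–1378.

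[6] I. Ekeland (1974). On the variational principle. *J. Math. Anal. Appl.* **47**, 324–353.

[7] M. Fabian (1989). Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. *Acta Univ. Carolin. Math. Phys.* **30**, no. 2, 51–56.

[8] M. Fabian, P. D. Loewen and X. Wang (2006). ε-Fréchet differentiability of Lipschitz functions and applications. *J. Convex Anal.* **13**, 695–709.

[9] M. Fabian and D. Preiss (1991). On intermediate differentiability of Lipschitz functions on certain Banach spaces. *Proc. Amer. Math. Soc.* **113**, 733–740.

[10] M. Fabian and N. V. Zhivkov (1985). A characterization of Asplund spaces with the help of local ε-supports of Ekeland and Lebourg. *C. R. Acad. Bulgare Sci.* **38**, 671–674.

[11] S. Fitzpatrick (1984). Differentiation of real-valued functions and continuity of metric projections. *Proc. Amer. Math. Soc.* **91**, 544–548.

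[12] A. Y. Kruger and B. S. Mordukhovich (1980). Extremal points and the Euler equation in nonsmooth optimization. *Dokl. Akad. Nauk BSSR* **24**, 684–687.

[13] D. G. Larman and R. R. Phelps (1979). Gâteaux differentiability of convex functions on Banach spaces. *J. London Math. Soc.* **20**, 115–127.

[14] J. Lindenstrauss and D. Preiss (2000). A new proof of Fréchet differentiability of Lipschitz functions. *J. Eur. Math. Soc.* **2**, 199–216.

[15] B. S. Mordukhovich (2006). *Methods of Variational Analysis in Multiobjective Optimization.* Research Report, 2006 Series, no. 6, Department of Mathematics, Wayne State University.

[16] B. S. Mordukhovich (2006). *Variational Analysis and Generalized Differentiation, I: Basic Theory.* Springer-Verlag, Berlin.

[17] B. S. Mordukhovich and Y. Shao (1996). Extremal characterizations of Asplund spaces. *Proc. Amer. Math. Soc.* **124**, 197–205.

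[18] I. Namioka and R. R. Phelps (1975). Banach spaces which are Asplund spaces. *Duke Math. J.* **42**, 735–750.

[19] R. R. Phelps (1993). *Convex Functions, Monotone Operators and Differentiability*, 2nd edition. Lecture Notes in Mathematics **1364**, Springer-Verlag, Berlin.

[20] X. Y. Zheng and K. F. Ng (2005). The Fermat rule for multifunctions on Banach spaces. *Math. Program.* **104**, 69–90.
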